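# Wrong Eigenvectors and a log log d Threshold for Stochastic Variance-Reduced PCA

Claude

*Autonomous unpublished manuscript*

## Abstract

The mini-batch algorithms VR Power and VR HB Power of Kim and Klabjan contract a ratio of two expectations, under batch-size conditions with no explicit dependence on the dimension $d$. We ask whether the run itself then finds the leading eigenvector. It need not. Under those conditions, both algorithms can converge from a uniformly random start to a wrong eigenvector with probability tending to one, while the ratio decays geometrically. For data of bounded norm we determine the order of the missing factor: multiplying the number of samples per epoch by $\Theta(\log\log d)$ is both necessary and sufficient. If only the variance is bounded, the factor lies between two powers of $\log d$. In dimension three, wrong convergence has positive probability on an open set of data sets, for any prescribed batch size.

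## 1 Introduction

Given $a_1,\dots,a_n\in\mathbb R^d$, principal component analysis (PCA) asks for a solution of

$$\text{maximize } w^TCw\quad\text{subject to }\|w\|=1,\qquad C=\frac1n\sum_{i=1}^na_ia_i^T. \tag{1}$$

Let $\lambda_1>\lambda_2\ge\dots\ge\lambda_d$ be the eigenvalues of $C$, with orthonormal eigenvectors $u_k$. Write $g=\lambda_1-\lambda_2$ and $\Delta=g/\lambda_1$. Power iteration finds $u_1$ from almost every start, but it reads all the data at each step. The method of Oja (1982) reads one vector per step, and its sampling noise rules out a linear rate in general.

Variance reduction (Johnson and Zhang, 2013) combines cheap steps with a linear rate. Shamir (2015) analyzes such a method, VR-PCA, from a warm start. His analysis from a uniformly random start loses a polynomial factor in $d$ (Shamir, 2016). Xu et al. (2018) add momentum and a projected control variate. They need a warm start and a batch size proportional to $\sqrt d$. Garber et al. (2016) allow a random start by solving a sequence of shifted linear systems, at the price of a $\log^2(d/\Delta)$ term.

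Kim and Klabjan (2020) introduce VR Power and VR HB Power, which accept any batch size $b$. They measure the progress of the outer iterates $\tilde w_s$ by

$$\tilde\theta_s=\frac{\sum_{k\ge2}E[(u_k^T\tilde w_s)^2]}{E[(u_1^T\tilde w_s)^2]}. \tag{2}$$

Let $m$ be the epoch length and $\sigma^2=\frac1n\sum_i\|a_ia_i^T-C\|^2$. They prove $\tilde\theta_s\le(3/4)^s\tilde\theta_0$ whenever $u_1^T\tilde w_0\ne0$ and $mb$ exceeds a constant multiple of $\sigma^2/g^2$. They interpret this as global convergence, and remark that Chebyshev's inequality turns it into probabilistic guarantees.

However, (2) is the mean squared tangent of the error after each run has been reweighted by $(u_1^T\tilde w_s)^2$. A few successful runs can carry all the weight. Other available analyses do not say what happens to a typical run. Those of Oja's method (Jain et al., 2016; Gu et al., 2026) use that the iterate is linear in the starting vector, which the projected control variate destroys. The analysis of the accelerated noisy power method by Aguié et al. (2026) requires the noise along $u_1$ to be small relative to the current overlap, which is initially about $d^{-1/2}$.

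In this paper, we ask how many samples per epoch are needed for the run itself to converge to $u_1$. Table 1 summarizes the answer.

**Table 1:** Guarantees for variance-reduced power iterations. "Factor" is the explicit dependence on $d$ in the sampling requirement, at constant confidence.

| Algorithm | Start | Guarantee | Factor | Reference |
|---|---|---|---|---|
| VR-PCA | Warm | Probability | None | Shamir (2015) |
| VR-PCA | Random | Probability | $\mathrm{poly}(d)$ | Shamir (2016) |
| VR Power+M | Warm | Probability | $\sqrt d$ | Xu et al. (2018) |
| VR (HB) Power | $u_1^T\tilde w_0\neq0$ | Ratio (2) | None | Kim and Klabjan (2020) |
| VR (HB) Power, bounded norm | Random | Probability | $\Theta(\log\log d)$ | This paper |
| VR (HB) Power, bounded variance | Random | Probability | $(\log d)^{\Theta(1)}$ | This paper |

We make three contributions.

1. We show that contraction of (2) does not imply convergence to $u_1$. A wrong eigenvector can attract the run at any batch size, and in high dimension it can do so with probability $1-o(1)$ from a random start.
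2. We find the threshold at which this stops. For bounded data, our upper and lower bounds agree up to an absolute constant, for both algorithms.
3. Above the threshold, we prove that the unmodified algorithms reach accuracy $\epsilon$ in $O(\log(d/\epsilon))$ epochs from a random start. For dense data with comparable norms, this replaces the $\log^2(d/\Delta)$ term in the unaccelerated runtime of Garber et al. (2016) by $\log d\log\log d$.

Variance reduction makes every eigenvector a fixed direction of every epoch. Ziyin et al. (2023) show for SGD that saddles where the noise vanishes can be attracting. Here the noise is arbitrarily small relative to the gap, and attraction comes from rare sequences of batches that square the distance to the saddle. A related competition between repulsion and superattraction is known in random dynamics as critical intermittency (Abbasi et al., 2018; Homburg et al., 2022). Our upper bound adapts the two-trajectory coupling of Jin et al. (2017).

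Section 2 recalls the algorithms and Section 3 states the results. Section 4 discusses their use and their limits. All proofs are in the supplementary material.

## 2 Stochastic Variance-Reduced Algorithms for PCA

An epoch starts at $w_0=\tilde w_s$, computes $Cw_0$ exactly, and sets $w_1=(1-\eta)w_0+\eta Cw_0$, where $\eta\in(0,1]$. For $t=1,\dots,m-1$, it independently draws a uniform subset $S_t\subset\{1,\dots,n\}$ of size $b$. Put

$$C_t=\frac1b\sum_{i\in S_t}a_ia_i^T,\qquad P=I-\frac{w_0w_0^T}{\|w_0\|^2},\qquad G_t=Cw_t+(C_t-C)Pw_t .$$

The vector $G_t$ can be computed from $Cw_0$ and the batch. The epoch returns $\tilde w_{s+1}=w_m$.

### 2.1 VR Power

The inner update is $w_{t+1}=(1-\eta)w_t+\eta G_t$.

### 2.2 VR HB Power

Let $\rho_k=1-\eta+\eta\lambda_k$. With the momentum prescribed by Kim and Klabjan, the inner update is $w_{t+1}=2((1-\eta)w_t+\eta G_t)-\rho_2^2w_{t-1}$.

## 3 Convergence Analyses

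### 3.1 Notation

Set $\omega=1$ for VR Power and $\omega=2$ for VR HB Power. Define $\kappa=\eta g/\rho_2$ and $r(\lambda)=1+\kappa(\lambda-\lambda_2)/g$. From now on we divide $w_t$ by $\rho_2^t$, which changes neither its direction nor (2). Both algorithms become

$$w_1=r(C)w_0,\qquad w_{t+1}=\omega\Big[r(C)w_t+\frac\kappa g(C_t-C)Pw_t\Big]-(\omega-1)w_{t-1}. \tag{3}$$

Let $F$ be the random map $w_0\mapsto w_m$, with $F(0)=0$. It is homogeneous of degree one, so a uniform start on the sphere and a standard Gaussian start give the same law of directions.

For $\omega=1$, put $f_t=h_t=r^t$. For $\omega=2$, put $f_t=T_t(r)$ and $h_t=U_t(r)$, where $T_t$ and $U_t$ are the Chebyshev polynomials of the first and second kind. Let $B=f_m(C)$ and $Q=f_m(\lambda_1)$. We assume throughout that $d\ge3$ and

$$\Delta\le1/100,\qquad \sqrt2\le Q\le2. \tag{4}$$

For such $\Delta$, the epoch lengths of Kim and Klabjan satisfy (4) for every $\eta$ (Lemma A.1).

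The *oversampling factor* is

$$\gamma=mbg^2/v,$$

where $v$ depends on what is assumed about the data:

- **Model B:** $\|a_i\|^2\le R$ for all $i$, and $v=R\lambda_1$.
- **Model V:** there is no bound on the norms, and $v=\sigma^2$.

In both models $\|\frac1n\sum_i(a_ia_i^T-C)^2\|\le v$. The batch-size conditions of Kim and Klabjan hold as soon as $\gamma\ge64$ in Model V (Lemma A.1). The symbols $c_0,c_1,\dots$ denote positive absolute constants.

### 3.2 Convergence to a Wrong Eigenvector

Write $w=(x,y)\in\mathbb R^2\times\mathbb R^{d-2}$, and call the two factors the *core* and the *bulk*. Let

$$J=\mathrm{diag}(1,-1),\qquad \Sigma_0=\lambda_2I+gJ,\qquad \psi(\lambda)=g\,\frac{f_m(\lambda)-1}{\lambda-\lambda_2}.$$

Since $f_m(\lambda_2)=1$, the function $\psi$ is a polynomial. A data set is *split* if each $a_i$ lies in the core or in the bulk, and $C=\Sigma_0\oplus\lambda_2I$. Then $u_1$ lies in the core, and the bulk is the eigenspace of $\lambda_2$.

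**Lemma 3.1.** *For split data and any unit bulk vector $y$, we have $F(0,y)=(0,y)$. The derivative of $F$ at $(0,y)$ sends $(x,0)$ to $(Dx,0)$, where the $2\times2$ matrix $D$ does not depend on $y$. If every $C_t$ in the epoch has core block $\Sigma$, then $D=I+\psi(\Sigma)J$.*

Without noise, $D$ expands $u_1$ by the factor $Q$. We next find four epochs whose derivatives multiply to zero.

**Lemma 3.2.** *There is $\tau_1\in[\lambda_1,\lambda_2+660g]$ with $\psi(\tau_1)=1$. Choose $\tau_0\in\{0,\tau_1\}$, and put $c=\psi(\tau_0)$ and $z=(1,2+c)^T$. There is $\tau_2\in[\tau_1,\lambda_2+660g]$ with $\psi(\tau_2)=c+\|z\|^2$. Define*

$$\Sigma_1=\mathrm{diag}(\tau_0,\tau_1),\qquad \Sigma_2=\tau_0I+(\tau_2-\tau_0)\frac{zz^T}{\|z\|^2},\qquad D_j=I+\psi(\Sigma_j)J .$$

*Then $D_1D_2D_2D_1=0$.*

We call four consecutive epochs a *collapse* if all their batches have core blocks $\Sigma_1,\Sigma_2,\Sigma_2,\Sigma_1$, respectively. With $\tau_0=0$ these matrices have rank one, so a batch of any size can produce them.

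**Theorem 3.3.** *Fix either algorithm, parameters $\lambda_1,\lambda_2,\eta,m$ satisfying (4), and a multiple $n$ of $100$. There is a split data set of $n$ vectors in $\mathbb R^3$, with $\|a_i\|^2\le8\lambda_1$, such that for every $1\le b\le n/100$,*

$$\Pr\big(\tilde w_s/\|\tilde w_s\|\to u_2\mid\tilde w_0\big)\to1\qquad\text{as }\tilde w_0\to u_2 .$$

*In particular, convergence to $u_2$ has positive probability from a uniformly random start. These conclusions also hold for all sufficiently close data sets, split or not.*

The norm bound does not depend on $\eta$, $m$ or $b$. For any $b$, including $b=1$, we can therefore make $\gamma$ as large as we like by decreasing $\eta$. No finite oversampling factor guarantees almost sure convergence to $u_1$. The proof also covers VR-PCA with step size $\bar\eta$, when (4) holds for $\eta=\bar\eta/(1+\bar\eta)$.

In high dimension, a random start is already close to the bulk. The next lemma says how close is enough.

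**Lemma 3.4.** *For split data, let $p>0$ be the probability that four given consecutive epochs form a collapse. Let $\tilde w_0=(x,y)$ with $0<\|x\|<\|y\|$. Then $\tilde w_s/\|\tilde w_s\|$ converges to a bulk vector with probability at least*

$$1-\frac{K\log(2+E\|C_1\|)}{p\,\log(\|y\|/\|x\|)},$$

*where $K$ depends only on $\lambda_1,\lambda_2,\eta,m$.*

A random start has $\log(\|y\|/\|x\|)\approx\frac12\log d$, so $p$ only needs to be somewhat larger than $1/\log d$. With $\tau_0=\tau_1$, the matrices $\Sigma_1$ and $\Sigma_2$ are within $O(g)$ of $\Sigma_0$. We can arrange for such a deviation to last four epochs with probability $e^{-O(\gamma)}$. This gives the main result.

**Theorem 3.5.** *Fix either algorithm and parameters $\lambda_1,\lambda_2,\eta,m$ satisfying (4). Call a split data set a trap if, from a uniformly random start, $\tilde w_s/\|\tilde w_s\|$ converges to an eigenvector with eigenvalue $\lambda_2$ with probability at least $1-(\log d)^{-1/2}$. The following hold for all sufficiently large $d$.*

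*(a) For every $R\ge2d\lambda_1$ and every $b$ with*

$$1\le\frac{mbg^2}{R\lambda_1}\le10^{-9}\log\log d,$$

*there is a trap with $\max_i\|a_i\|^2\le R$ and $n=20mb$.*

*(b) For every $b\ge d^3$, there is a trap with $mbg^2/\sigma^2\ge(\log d)^{1/(300m)}$.*

In (b), the batch exceeds the requirement of Kim and Klabjan by an unbounded factor. In (a) with $R=2d\lambda_1$, no squared norm exceeds about twice the average, so the failure needs no outliers. In both cases Lemma 3.7 below shows that (2) decays geometrically once $\gamma$ exceeds a constant. The contraction of (2) is thus valid on these examples, and what fails is the passage from it to the run.

### 3.3 Convergence to the Leading Eigenvector

We now allow arbitrary data. For a random vector $X$, write $\|X\|_q=(E\|X\|^q)^{1/q}$.

**Lemma 3.6.** *We have $E[F(w)]=Bw$. Let $q=2$ in Model V, or $q\ge2$ in Model B, and suppose $\gamma\ge c_1^2q$. If the same batches are used for $w$ and $w'$, then*

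$$\|F(w)-F(w')-B(w-w')\|_q\le c_1\sqrt{q/\gamma}\,\|w-w'\| .$$

The noise in a single run can be far larger than its component along $u_1$. By Lemma 3.6, the noise in the difference of two runs is proportional to that difference. We use this to show that the component along $u_1$ rarely stays small.

Put $M_s=u_1^T\tilde w_s/Q^s$ and $W_s=\|\tilde w_s\|^2/Q^{2s}-M_s^2$. Let $E_s$ denote expectation given the start and the first $s$ epochs.

**Lemma 3.7.** *If $\gamma\ge c_2$, then $M_s$ is a martingale and*

$$E_s[(M_{s+1}-M_s)^2]\le0.01\,W_s,\qquad E_s[W_{s+1}]\le0.51\,W_s. \tag{5}$$

*If moreover $\tilde w_0$ is standard Gaussian, then for every $\phi>0$,*

$$\Pr(|M_s|\le0.9^s\phi)\le\sqrt{sp_0+2\phi}, \tag{6}$$

*where $p_0=e^{-\gamma/c_2}$ in Model B and $p_0=c_2/\gamma$ in Model V.*

The first part gives $\tilde\theta_s\le0.51^s\tilde\theta_0$, which recovers the contraction of Kim and Klabjan. The additional bound (6) controls individual runs.

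**Theorem 3.8.** *Let $\delta\in(0,1/2)$, and suppose that*

$$\gamma\ge c_3\log\frac{\log d}{\delta}\ \text{ in Model B},\qquad\text{or}\qquad \gamma\ge\frac{c_3}{\delta^2}\log\frac d\delta\ \text{ in Model V}.$$

*There is $s_0\le c_3\log(d/\delta)$ such that, from a uniformly random start, with probability at least $1-\delta$,*

$$\tan^2\angle(\tilde w_s,u_1)\le c_3\,d\,\delta^{-5}(2/3)^s\qquad\text{for all }s\ge s_0 .$$

*After epoch $s_0$, any parameters satisfying (4) and $\gamma\ge c_2$ may be used.*

Theorems 3.5(a) and 3.8 together show that the critical oversampling factor in Model B is $\Theta(\log\log d)$.

## 4 Practical Considerations

Theorem 3.8 uses only that all eigenvalues except $\lambda_1$ lie in $[0,\lambda_2]$. Hence $\lambda_2$ may be any upper bound on the second eigenvalue that is smaller than $\lambda_1$. A gap larger than $1/100$ is handled by taking $\lambda_2=0.99\lambda_1$.

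An epoch costs $O(d(n+mb))$ operations, and only the first $s_0$ epochs need extra samples. At constant confidence, the runtime in Model B is therefore

$$O\Big(dn\log\frac d\epsilon+\frac{dR}{\lambda_1\Delta^2}\Big(\log d\,\log\log d+\log\frac1\epsilon\Big)\Big).$$

VR HB Power with $\eta=1$ attains it in $O(\Delta^{-1/2}\log(d/\epsilon))$ inner iterations. Smaller batches attain it with smaller $\eta$.

For dense data, Theorem 16 of Garber et al. (2016) gives

$$O\Big(d\Big(n+\frac{\operatorname{tr}C}{\lambda_1\Delta^2}\Big)\Big(\log^2\frac d\Delta+\log\frac1\epsilon\Big)\Big).$$

Our bound improves on this when $R=O(\operatorname{tr}C)$. Both bounds presuppose eigenvalue estimates, and their accelerated variant remains faster when $n$ is small.

The lower bounds have limits. They concern these algorithms and not PCA itself. The examples are tuned to $\eta$ and $m$, and Theorem 3.5 needs enormous $d$, so they do not predict failure on ordinary data. Theorem 3.5 also keeps $\eta$ fixed as $d$ grows. When $b=1$ and $\eta$ shrinks with $d$, Theorem 3.8 still applies, but we do not know whether its dimension factor is needed.

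## 5 Conclusion

A ratio of expectations can decay geometrically while nearly every run of VR Power or VR HB Power converges to a wrong eigenvector. For bounded data, oversampling by a factor of order $\log\log d$ is necessary and sufficient to prevent this. The exact power of $\log d$ needed under a variance bound alone remains open.

## A Supplementary Material

### A.1 Main Results

#### A.1.1 Convergence to a Wrong Eigenvector

**Proof of Lemma 3.1.** If $Cw_0=\lambda w_0$, induction in (3) gives $Pw_t=0$ and $w_t=f_t(\lambda)w_0$. In particular, $w_t=y$ for all $t$ when $w_0=y$ is in the bulk.

Differentiate (3) at $w_0=y$ in a core direction $x$. We have $\dot P=-(xy^T+yx^T)$, so the derivative of $Pw_t$ is $P\dot w_t-x$. Every $C_t$ is block diagonal, and hence $\dot w_t$ stays in the core. Let $\hat C_t$ be the core block of $C_t$, and let $e_t=\dot w_t-x$. Since $r(\Sigma_0)=I+\kappa J$,

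$$e_0=0,\qquad e_1=\kappa Jx,\qquad e_{t+1}=\omega[r(\hat C_t)e_t+\kappa Jx]-(\omega-1)e_{t-1}. \tag{7}$$

This recursion does not involve $y$.

The polynomials $\psi_t=\kappa(f_t-1)/(r-1)$ satisfy $\psi_0=0$, $\psi_1=\kappa$ and $\psi_{t+1}=\omega[r\psi_t+\kappa]-(\omega-1)\psi_{t-1}$. If $\hat C_t=\Sigma$ for all $t$, it follows that $e_t=\psi_t(\Sigma)Jx$. Finally, $\psi_m=\psi$. □

**Proof of Lemma 3.2.** We have $\psi(\lambda_1)=Q-1\le1$. Lemma A.1 gives

$$\psi(\lambda_2+660g)\ge660/60=11,\qquad \psi(0)=g(1-f_m(0))/\lambda_2\in[0,1].$$

The intermediate value theorem provides $\tau_1$. Since $c\in[0,1]$, we have $c+\|z\|^2\in[5,11]$, and it also provides $\tau_2$.

Now $\psi(\Sigma_1)=\mathrm{diag}(c,1)$ and $\psi(\Sigma_2)=cI+zz^T$. Therefore

$$D_1=\begin{pmatrix}1+c&0\\0&0\end{pmatrix},\qquad D_2=\begin{pmatrix}2+c&-(2+c)\\2+c&1-c-(2+c)^2\end{pmatrix}.$$

The $(1,1)$ entry of $D_2^2$ is zero, which proves the claim. □

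**Proof of Theorem 3.3.** Take $\tau_0=0$. Then $\Sigma_j=\alpha_j\alpha_j^T$ for core vectors with $\|\alpha_j\|^2=\tau_j\le8\lambda_1$. Include $n/100$ copies each of $\alpha_1$ and $\alpha_2$.

The matrix $(\Sigma_0-(\Sigma_1+\Sigma_2)/100)\oplus\lambda_2$ is positive definite and has norm at most $\lambda_1$. Realize it with the remaining vectors, divided into three groups of size at least $n/4$ along its two core eigenvectors and the bulk axis. Their squared norms are at most $4\lambda_1$. The data set is split. For $b\le n/100$, a batch can consist entirely of copies of $\alpha_j$, so a collapse has probability $p>0$.

For this data set and all nearby ones, the eigenvalues are simple, and we use the chart $\zeta=(u_1^Tw,u_3^Tw)/(u_2^Tw)$ near $u_2$. Each of the finitely many epoch maps sends $u_2$ to a positive multiple of itself. It is therefore smooth near $\zeta=0$ and fixes $0$. Its Jacobian at $0$ is continuous in the data.

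At the constructed data set, choose $\Lambda>1$ larger than the norms of all four-epoch Jacobians. The index sequences that form a collapse have Jacobian zero by Lemmas 3.1 and 3.2. Set $X=\Lambda^{-2/p}$ for these sequences and $X=\Lambda$ for all others. For each sufficiently close data set, there is then $r_0>0$ such that four epochs multiply $\|\zeta\|$ by at most $X$ whenever $\|\zeta\|\le r_0$.

Successive factors $X_j$ are i.i.d. with $E\log X_j<0$. Thus $X_1\cdots X_j\to0$ and $X^*=\sup_{j\ge0}X_1\cdots X_j<\infty$ almost surely. On the event $X^*\|\zeta_0\|\le r_0$, every fourth iterate tends to $u_2$ in direction, and the others follow by continuity. The probability of this event tends to one as $\zeta_0\to0$. There are finitely many values of $b$, so one neighborhood serves for all of them.

For VR-PCA, a step normalizes $w_t+\bar\eta(C_t(w_t-w_0)+Cw_0)$. This fixes $u_2$, and its linearization on split data is (7) with $\omega=1$ and $\eta=\bar\eta/(1+\bar\eta)$. The same argument applies. □

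**Proof of Lemma 3.4.** *One epoch.* Expanding (3) writes $F(w)$ as a sum of products of $C$, the $C_t$ and $P$, applied to $w$. The number and lengths of the products depend only on $m$, and each $C_t$ occurs at most once in a product. On $\|w\|\ge1$, the first two derivatives of $w\mapsto P$ are bounded by absolute constants. Lemma 3.1 and Taylor's theorem give, for $\|y\|=1$ and $\|\zeta\|\le1$,

$$\|F(\zeta,y)-(D\zeta,y)\|\le L\|\zeta\|^2,\qquad\|D\|\le L,\qquad L=K_0\prod_{t=1}^{m-1}(1+\|C_t\|),$$

where $K_0\ge1$ depends only on $\lambda_1,\lambda_2,\eta,m$.

For a general iterate put $\zeta=x/\|y\|$, and let $\zeta^+$ be its value after the epoch. By homogeneity we may take $\|y\|=1$. If $L\|\zeta\|\le1/2$, the new bulk norm differs from $1$ by at most $L\|\zeta\|^2\le1/2$, and $\|D\zeta\|\le1/2$. Consequently

$$\|\zeta^+-D\zeta\|\le3L\|\zeta\|^2,\qquad\|\zeta^+\|\le3L\|\zeta\|, \tag{8}$$

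and $y/\|y\|$ moves by at most $2L\|\zeta\|^2\le\|\zeta\|$.

*Four epochs.* Let $\zeta^{(0)}=\zeta,\dots,\zeta^{(4)}$ be successive values, and let $L_1,\dots,L_4$ be the corresponding constants. Put $\Lambda=\prod_{i=1}^4(3L_i)$, and suppose $\Lambda\|\zeta\|\le1$. By induction, (8) applies to all four epochs and $\|\zeta^{(i)}\|\le\prod_{k\le i}(3L_k)\|\zeta\|\le\Lambda\|\zeta\|$. In a collapse the linear part vanishes, so

$$\|\zeta^{(4)}\|\le\sum_{i=1}^4\Big(\prod_{k>i}L_k\Big)3L_i\|\zeta^{(i-1)}\|^2\le(\Lambda\|\zeta\|)^2\sum_{i=1}^43^{i-5}\le(\Lambda\|\zeta\|)^2 .$$

*The whole run.* Divide the epochs into blocks of four, indexed by $j\ge0$. Let $Y_j=\log(1/\|\zeta\|)$ at the start of block $j$, allowing the value $+\infty$. Let $\ell_j=\log\Lambda_j$, and let $I_j$ indicate a collapse. The pairs $(\ell_j,I_j)$ are i.i.d., and we have shown that

$$Y_j\ge\ell_j\quad\Longrightarrow\quad Y_{j+1}\ge2^{I_j}(Y_j-\ell_j).$$

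Put $\chi_j=\sum_{i<j}I_i$ and $Z=\sum_{j\ge0}2^{-\chi_j}\ell_j$. Since $\chi_j$ and $\ell_j$ are independent,

$$E[Z]=E[\ell_0]\sum_{j\ge0}(1-p/2)^j=\frac{2E[\ell_0]}p\le\frac{K\log(2+E\|C_1\|)}p,$$

where the last step uses Jensen's inequality. On the event $Z<Y_0$, induction gives

$$2^{-\chi_j}(Y_j-\ell_j)\ge Y_0-\sum_{i\le j}2^{-\chi_i}\ell_i\ge Y_0-Z>0 .$$

Hence $\|\zeta\|\le\exp(-2^{\chi_j}(Y_0-Z))$ throughout block $j$. Almost surely $\chi_j/j\to p$, so these bounds are summable. Thus $\zeta\to0$ and $y/\|y\|$ converges. Markov's inequality bounds $\Pr(Z\ge Y_0)$ and completes the proof. □

**Proof of Theorem 3.5.** Constants in $O(\cdot)$ and $\Omega(\cdot)$ may depend on $\lambda_1,\lambda_2,\eta,m$, but not on $d$, $R$ or $b$. We construct split data with

$$p\ge(\log d)^{-1/3},\qquad E\|C_1\|=O(\log d). \tag{9}$$

This suffices. A Gaussian start has $E[\|x\|^2/\|y\|^2]=2/(d-4)$, so $\|x\|/\|y\|\le d^{-1/4}$ except with probability $O(d^{-1/2})$. By Lemma 3.4, the probability of not converging to a bulk vector is then $O((\log d)^{-2/3}\log\log d)$, which is at most $(\log d)^{-1/2}$ for large $d$.

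*Directions.* Take $\tau_0=\tau_1$, and let

$$z_1=(1,0)^T,\quad z_2=(0,1)^T,\quad z_3=(1,3)^T/\sqrt{10},\quad z_4=(3,-1)^T/\sqrt{10}.$$

Then $\Sigma_j=\sum_i\alpha_i^jz_iz_i^T$ for $j=0,1,2$, where

$$\alpha^0=\tfrac{\lambda_2}2\mathbf 1+(g,-g,0,0),\qquad\alpha^j=\tfrac{\lambda_2}2\mathbf 1+(g,\,g,\,\tau_j-\lambda_1,\,\tau_1-\lambda_1)\quad(j=1,2).$$

These coefficients satisfy $\alpha_i^0\ge\lambda_1/3$ and $0\le\alpha_i^j-\alpha_i^0\le660g$.

*Form of the data.* In both parts $n=kb$ for an integer $k\ge2$, with $n\ge4d$ and $b\ge2d/m$. The core vectors come in groups. A group with direction $z_i$, weight $\xi$ and size $N$ consists of $N$ copies of $\sqrt{b\xi}\,z_i$. Each sampled copy adds $\xi z_iz_i^T$ to $C_t$. The mean number sampled is $\mu=N/k$, so the group adds $\mu\xi z_iz_i^T$ to $C$. The total number $\bar N$ of core vectors will be $O(\log d)$.

Spread the remaining vectors as evenly as possible over the $d-2$ bulk axes, scaling each axis to have second moment $\lambda_2$. For large $d$, each axis receives between $n/(2d)$ and $2n/d$ vectors. Their squared norms are at most $2d\lambda_2$.

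Let $X_l$ count the vectors of bulk axis $l$ in a batch. Expectations of convex functions of a sample sum are no larger without replacement than with replacement (Hoeffding, 1963, Theorem 4). Thus $E[e^{X_l}]\le e^{4b/d}$, and $E\max_lX_l\le\log d+4b/d$. Bounding the core block by its trace,

$$E\|C_1\|\le\operatorname{tr}\Sigma_0+\frac{2d\lambda_2}b\Big(\log d+\frac{4b}d\Big)=O(\log d).$$

*Probability of prescribed counts.* Write $(n)_j$ for the falling factorial. The probability that the core vectors in a batch form a given set of size $X$ is

$$\frac{(b)_X(n-b)_{\bar N-X}}{(n)_{\bar N}}\ge(1-\bar N/b)^{\bar N}k^{-X}(1-1/k)^{\bar N-X}.$$

The first factor on the right is at least $1/2$ for large $d$. Any list of group counts therefore has at least half the probability it would have under independent binomial laws. For $0\le x\le N$, we also have

$$\Pr(\mathrm{Bin}(N,1/k)=x)\ge\frac{e^{-N\,\mathrm{KL}(x/N\,\|\,1/k)}}{N+1}\ge\frac{e^{-2(x-\mu)^2/\mu}}{N+1}. \tag{10}$$

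The first inequality holds because $x$ is a mode of $\mathrm{Bin}(N,x/N)$. The second bounds the Kullback–Leibler divergence by the chi-squared divergence.

*Part (a).* Set $k=20m$, $\Gamma=10^{-9}\log\log d$ and $\xi=mg^2/(\Gamma\lambda_1)$. The hypotheses give $mb\ge2d$ and $b\xi\le R$. For each $i$, define integers $x_i^j$ and remainders $\xi_i^j\in(0,\xi]$ by

$$\alpha_i^j=x_i^j\xi+\xi_i^j\quad(j=1,2),\qquad\alpha_i^0-\xi_i^1-\xi_i^2=x_i^0\xi+\xi_i^0 .$$

In direction $z_i$, use a main group of weight $\xi$ and mean count $x_i^0$. Add three groups of weights $\xi_i^0,\xi_i^1,\xi_i^2$, each with mean count one. The core block of $C$ is then exactly $\Sigma_0$, all squared norms are at most $R$, and $\bar N=O(\Gamma)$.

For $j=1,2$, a batch has core block $\Sigma_j$ if, for every $i$, it contains $x_i^j$ vectors of the main group, one of the group of weight $\xi_i^j$, and none of the other two. Since $\xi\to0$, for large $d$ we have

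$$x_i^0\ge\frac{\lambda_1}{4\xi},\qquad|x_i^j-x_i^0|\le\frac{661g}\xi .$$

In particular $x_i^j\le28x_i^0\le kx_i^0$, so these counts are feasible. For a main group, $2(x-\mu)^2/\mu\le8\cdot661^2\,\Gamma/m$. Each of the other groups contributes a factor $\Omega(1)$ in (10). A collapse involves four main groups in each of $4(m-1)$ independent batches. Hence

$$\log(1/p)\le128\cdot661^2\,\Gamma+O(\log\Gamma)\le\tfrac13\log\log d$$

for large $d$, which proves (9).

*Part (b).* Set $k=\lceil(\log d)^{1/(200m)}\rceil$, and define $\beta_i$ by

$$\beta_i+\frac{\alpha_i^1-\beta_i}k+\frac{\alpha_i^2-\beta_i}k=\alpha_i^0 .$$

For large $k$ we have $0<\beta_i\le\alpha_i^0$. In direction $z_i$, use a main group of weight $\beta_i/k$ and size $k^2$. Add two single vectors of weights $\alpha_i^1-\beta_i$ and $\alpha_i^2-\beta_i$. The core block of $C$ is again $\Sigma_0$.

A batch has core block $\Sigma_j$ if, for every $i$, it contains $k$ vectors of the main group and only the $j$-th single vector. By (10), this has probability $\Omega(k^{-12})$. Thus $p=\Omega(k^{-48m})=\Omega((\log d)^{-0.24})$, and (9) holds.

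Finally, bounding the spectral norm by the Frobenius norm,

$$\sigma^2\le\frac1n\sum_i\|a_i\|^4\le\frac bk\sum_{\text{groups}}N\xi^2+2d^2\lambda_2^2=O(b/k),$$

because $b\ge d^3$. Hence $mbg^2/\sigma^2=\Omega(k)$, which exceeds $(\log d)^{1/(300m)}$ for large $d$. □

#### A.1.2 Convergence to the Leading Eigenvector

**Proof of Lemma 3.6.** Solving (3) gives

$$w_t=f_t(C)w_0+\sum_{j=1}^{t-1}\frac{\omega\kappa}g\,h_{t-1-j}(C)\,(C_j-C)Pw_j. \tag{11}$$

The sum has mean zero, so $E[F(w)]=Bw$. By Lemma A.1, $\|f_t(C)\|\le2$ and Lemma A.2 applies to the sum. Put $c_1=12c_0$ and $\varepsilon=c_0\sqrt{q/\gamma}\le1/12$. Then

$$\max_t\|w_t\|_q\le2\|w\|+\varepsilon\max_t\|w_t\|_q,$$

so $\max_t\|w_t\|_q\le4\|w\|$ and $\|F(w)-Bw\|_q\le4\varepsilon\|w\|$. This settles the case where one of the two starts is zero.

Otherwise, $\|P-P'\|=\sin\angle(w,w')\le\|w-w'\|/\|w'\|$. Let $A=\max_t\|w_t-w_t'\|_q$. Then

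$$\|Pw_j-P'w_j'\|_q\le A+\|P-P'\|\,\|w_j'\|_q\le A+4\|w-w'\| .$$

Subtracting the two copies of (11) gives $A\le2\|w-w'\|+\varepsilon(A+4\|w-w'\|)$, and hence $A\le8\|w-w'\|$. The difference of the two sums at $t=m$ therefore has $q$-norm at most $12\varepsilon\|w-w'\|$. □

**Proof of Lemma 3.7.** Take $c_2=2(20ec_1)^2$. Apply Lemma 3.6 with $q=2$ and $w'=(u_1^Tw)u_1$, for which $F(w')=Bw'$. This gives

$$E\|F(w)-Bw\|^2\le0.01\|w-w'\|^2 .$$

The matrix $B/Q$ fixes $u_1$ and has norm at most $1/\sqrt2$ on $u_1^\perp$. As $F(w)-Bw$ has mean zero, the martingale property and (5) follow.

For (6), start a second run $\tilde w_s'$ by redrawing only the coordinate of $\tilde w_0$ along $u_1$, and use the same batches. Given the batches and the other coordinates, the two runs are i.i.d. Jensen's inequality then yields

$$\Pr(|M_s|\le0.9^s\phi)^2\le\Pr(|M_s|\le0.9^s\phi,\ |M_s'|\le0.9^s\phi). \tag{12}$$

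Let $e_j=(\tilde w_j-\tilde w_j')/Q^j$. Call epoch $j$ good if $\|e_{j+1}-Be_j/Q\|\le\|e_j\|/20$. By Lemma 3.6 and Markov's inequality, it fails to be good with conditional probability at most $(20c_1\sqrt{q/\gamma})^q$. This is at most $p_0$ if we take $q=2$ in Model V and $q=2\gamma/c_2$ in Model B.

Suppose that the part of $e_j$ orthogonal to $u_1$ has norm at most $|u_1^Te_j|$, as it does for $j=0$. In a good epoch, the error is then at most $0.071|u_1^Te_j|$. Hence $|u_1^Te_{j+1}|\ge0.9|u_1^Te_j|$, while the orthogonal part of $e_{j+1}$ has norm at most $(0.708+0.071)|u_1^Te_j|$. The supposition therefore persists.

It follows that $|M_s-M_s'|\ge0.9^s|M_0-M_0'|$ except with probability $sp_0$. Since $M_0-M_0'\sim N(0,2)$, the right side of (12) is at most

$$sp_0+\Pr(|M_0-M_0'|\le2\phi)\le sp_0+2\phi .\qquad□$$

**Proof of Theorem 3.8.** Use a Gaussian start. Put $\phi=\delta^2/36$, and let $s_0$ be the least integer with $d\phi^{-2}(2/3)^{s_0}\le\delta/3$. Then $s_0=O(\log(d/\delta))$. For large enough $c_3$, the hypothesis gives $\gamma\ge c_2$ and $s_0p_0\le\delta^2/18$. We exclude three events, each of probability at most $\delta/3$.

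First, (6) gives $\Pr(|M_{s_0}|\le0.9^{s_0}\phi)\le\delta/3$.

Second, (5) gives $E[W_s]\le0.51^sd$. By Doob's maximal inequality,

$$\Pr\Big(\sup_{s\ge s_0}|M_s-M_{s_0}|>\tfrac12\,0.9^{s_0}\phi\Big)\le\frac{4}{0.81^{s_0}\phi^2}\sum_{s\ge s_0}0.01\cdot0.51^sd\le\frac\delta3 .$$

Third, $W_s/0.51^s$ is a nonnegative supermartingale, so it ever exceeds $3d/\delta$ with probability at most $\delta/3$.

Outside these events, for all $s\ge s_0$,

$$\tan^2\angle(\tilde w_s,u_1)=\frac{W_s}{M_s^2}\le\frac{12d}{\delta\phi^2}\cdot\frac{0.51^s}{0.81^{s_0}}\le c_3\,d\,\delta^{-5}(2/3)^s .$$

After epoch $s_0$ we used only the martingale property and (5). Both remain valid when the parameters change, with $Q^s$ replaced by the product of the values of $Q$. □

### A.2 Technical Lemmas

**Lemma A.1.** *Let $\Delta\le1/100$. The epoch lengths in equations (13) and (15) of Kim and Klabjan (2020) satisfy (4). Under (4), the following hold.*

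1. *We have $f_m(\lambda_2+xg)=1+\sum_{j\ge1}\varphi_jx^j$, where all $\varphi_j\ge0$, $\varphi_1=m^\omega\kappa\le1$ and $\varphi_2\ge1/60$.*
2. *For $t\le m$, $|f_t|\le1$ on $[0,\lambda_2]$ and $|f_t|\le2$ on $[0,\lambda_1]$. For $t<m$, $\omega\kappa|h_t|\le4/m$ on $[0,\lambda_1]$.*
3. *Their batch-size conditions (14) and (16) hold if $mbg^2\ge64\sigma^2$.*

*Proof.* We have $\kappa\le g/\lambda_2\le1/99$. Define $\vartheta>0$ by $e^\vartheta=1+\kappa$ if $\omega=1$, and by $\cosh\vartheta=1+\kappa$ if $\omega=2$. In the first case $Q=e^{m\vartheta}$ and $\vartheta\le0.011$. In the second, $Q=\cosh m\vartheta$ and $\vartheta\le0.143$.

Their epoch lengths equal $\lceil a/(1-e^{-\vartheta})\rceil$, with $a=\frac12\log2$ and $a=\frac12\log8$, respectively. Thus $a\le m\vartheta\le a/(1-\vartheta/2)+\vartheta$. The right side is at most $0.36$ and $1.27$, respectively, which gives (4).

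Now assume (4). Since $1+\kappa<\sqrt2$, we have $m\ge2$. All roots of $f_m$ are real and below $\lambda_2$, so $\varphi_j\ge0$. Also $\varphi_1=m^\omega\kappa\le Q-1\le1$. For $\omega=1$,

$$\varphi_2=\tbinom m2\kappa^2\ge(m\vartheta)^2/4\ge0.03 .$$

For $\omega=2$, using $\kappa\ge\vartheta^2/2$ and $m\vartheta\ge0.88$,

$$\varphi_2=m^2(m^2-1)\kappa^2/6\ge(m\vartheta)^4/32\ge1/60 .$$

For part 2, note that $0\le r\le1$ on $[0,\lambda_2]$ and $|f_t|\le f_t(\lambda_1)\le Q$ on $[0,\lambda_1]$. Similarly $|h_t|\le h_t(\lambda_1)\le m^{\omega-1}Q$, because $U_t(\cosh\vartheta)\le(t+1)\cosh t\vartheta$. Combine this with $m^\omega\kappa\le1$.

For part 3, their lower bounds on $b$ are $16\eta^2\sigma^2m/\rho_1^2$ and $128\eta\sigma^2m/(g(\rho_1+\rho_2))$. These are at most $16\kappa^2m\sigma^2/g^2$ and $64\kappa m\sigma^2/g^2$. By part 1, both are at most $64\sigma^2/(mg^2)$. □

**Lemma A.2.** *Let $H_j$ be fixed matrices with $\|H_j\|\le4/(mg)$, and let the vector $\nu_j$ be determined by $S_1,\dots,S_{j-1}$. Let $q=2$ in Model V, or $2\le q\le\gamma$ in Model B. For an absolute constant $c_0\ge1$,*

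$$\Big\|\sum_{j=1}^{m-1}H_j(C_j-C)\nu_j\Big\|_q\le c_0\sqrt{q/\gamma}\;\bar\nu,\qquad\bar\nu=\max_j\|\nu_j\|_q .$$

*Proof.* We may assume $b<n$. Fix $j$, condition on the earlier batches, and put $X_l=H_j(a_la_l^T-C)\nu_j/b$. These $n$ vectors sum to zero.

Reveal $S_j$ one element at a time. The $i$-th increment $\partial_{j,i}$ of the Doob martingale of $\sum_{l\in S_j}X_l$ is $(n-b)/(n-i)$ times the difference between the drawn vector and the mean of the $n-i+1$ vectors available. Hence

$$\sum_{i=1}^bE[\|\partial_{j,i}\|^2\mid\text{past}]\le\sum_{i=1}^b\frac{n-b}{(n-i)(n-i+1)}\sum_l\|X_l\|^2=\frac bn\sum_l\|X_l\|^2\le\frac{16\|\nu_j\|^2}{m\gamma}.$$

Let $V^2$ be the sum of these conditional variances over all $j$ and $i$. Minkowski's inequality gives $\|V\|_q\le4\bar\nu/\sqrt\gamma$, which settles the case $q=2$.

In Model B, we also have $\|\partial_{j,i}\|\le8R\|\nu_j\|/(mbg)=8\Delta\|\nu_j\|/\gamma\le\|\nu_j\|/\gamma$. Together with the last display, this yields

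$$E\max_{j,i}\|\partial_{j,i}\|^q\le\sum_{j,i}E\|\partial_{j,i}\|^q\le16\gamma^{1-q}\bar\nu^q .$$

By Pinelis (1994, Theorem 4.1), for $q\ge2$ the $q$-norm of a Hilbert-space martingale started at zero is at most an absolute constant times

$$\sqrt q\,\|V\|_q+q\,\big(E\max_{j,i}\|\partial_{j,i}\|^q\big)^{1/q}.$$

The first term is at most $4\sqrt{q/\gamma}\,\bar\nu$. The second is at most

$$4q\gamma^{1/q-1}\bar\nu=4\sqrt{q/\gamma}\;q^{1/q}(q/\gamma)^{1/2-1/q}\,\bar\nu\le8\sqrt{q/\gamma}\,\bar\nu .\qquad□$$
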